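\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=3cm]{geometry}

\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On Fej\'er monotone sequences\\ and nonexpansive mappings with symmetries}
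\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The iterates of an averaged mapping with a fixed point converge weakly. By a theorem of Baillon, Bruck and Reich, they converge strongly if the mapping is odd. We characterize all groups of linear isometries of a Hilbert space that can replace $\{\pm\Id\}$ in this theorem, also when the fixed point set is prescribed. A compact group can do so exactly when its fixed subspace is finite-dimensional, and a mixing amenable group exactly when it has a spectral gap. For mappings whose minimal displacement vector is nonzero and attained, we show that the co-dimension one condition of Bauschke, Dao and Moursi is a special case of a multiplicity one condition, and that the latter is sharp.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\ X \text{ is a real Hilbert space and } G \text{ is a group of linear isometries of } X.\ }
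\end{equation}
A mapping $T\colon X\to X$ is \emph{averaged} if $T=(1-\alpha)\Id+\alpha R$ with $R$ nonexpansive and $0<\alpha<1$. We call $T$ \emph{symmetric} if $Tg=gT$ for all $g\in G$. A set $C$ is \emph{invariant} if $gC=C$ for all $g\in G$, and $X^G$ is the subspace of vectors fixed by every $g\in G$.

Bauschke, Dao and Moursi \cite{BDM} asked for which nonexpansive $T$ all the sequences
\begin{equation}\label{e:diff}
(T^nx-T^ny)_{n\in\NN}
\end{equation}
converge weakly and, in their Problem~P4, strongly. Strong convergence can fail even for averaged mappings with a fixed point \cite{GL,Gul,Hun}; see \cite{BT} for recent examples. Apart from compactness and regularity assumptions, there are two classical remedies. One is a large fixed point set, which is exploited through Fej\'er monotonicity as in \cite{BDM}. The other is a symmetry: Baillon, Bruck and Reich \cite{BBR} proved strong convergence for odd $T$, after Bruck \cite{Bru} had done so for gradient flows of even convex functions. Recent work on this theorem concerns relaxation parameters in the linear case \cite{BBG}.

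\emph{Our aim is to determine exactly which symmetries and fixed point sets force \eqref{e:diff} to converge.} The method is to use \eqref{e:diff} with $y=gT^kx$, for all $g\in G$ and $k\in\NN$ at once.

Section~2 contains the tools on Fej\'er monotone sequences. Section~3 treats mappings with a fixed point. Its main result, Theorem~\ref{t:main}, is a necessary and sufficient condition valid for every group and every fixed point set. We then make the condition explicit for compact groups, for mixing amenable groups, and for a single isometry without singular continuous spectrum. Section~4 treats mappings without fixed points, for compact groups. There the answer is of a different kind (Theorems~\ref{t:mult} and~\ref{t:sharp}). Some questions are collected in Section~5.

Unexplained notation is as in \cite{BC}. We write $\ri C$ for the interior of $C$ relative to its closed affine hull. Compactness of $G$ always refers to the strong operator topology.

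\section{Fej\'er monotonicity}

Recall that $(x_n)_{n\in\NN}$ is \emph{Fej\'er monotone} with respect to $C$ if $(\|x_n-c\|)_{n\in\NN}$ is decreasing for each $c\in C$. We shall need the relative form of Raik's theorem.

\begin{fact}\label{f:raik}
{\rm (See \cite[Proposition~5.10]{BC} and \cite[Corollary~4.7]{AB}.)}
Let $(x_n)$ be Fej\'er monotone with respect to a closed convex set $C$ with $\ri C\neq\varnothing$, and set $Y:=\overline{\spn}(C-C)$. Then $\sum_n\|P_Y(x_{n+1}-x_n)\|<\infty$.
\end{fact}

The next lemma is a form of Dini's theorem.

\begin{lemma}\label{l:dini}
Let $(f_n)$ be continuous real functions on a compact space $\Omega$, and let $\varepsilon_n\to0$. Suppose that $f_m\geq f_n-\varepsilon_n$ whenever $m\geq n$, and that $\liminf_n f_n\geq0$ pointwise. Then $\liminf_n\min_\Omega f_n\geq0$.
\end{lemma}
\begin{proof}
Let $\eta>0$. The open sets $\{f_n>-\eta\}$ with $\varepsilon_n<\eta$ cover $\Omega$. If $m$ exceeds the indices in a finite subcover, then $f_m>-2\eta$ on $\Omega$.
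\end{proof}

It follows that weak convergence of a Fej\'er monotone sequence is uniform on bounded parts of the underlying set.

\begin{proposition}\label{p:unif}
Let $(x_n)$ be Fej\'er monotone with respect to a closed convex set $C$ containing $0$, and suppose that $x_n\weakly z$. Then $\scal{x_n-z}{c}\to0$ uniformly for $c$ in bounded subsets of $C$.
\end{proposition}
\begin{proof}
Let $\Omega$ be the intersection of $C$ with a closed ball about $0$, equipped with the weak topology. Set $f_n(c):=\scal{x_n-z}{c}$ and $\varepsilon_n:=\|x_n\|^2-\lim_m\|x_m\|^2$. Expanding $\|x_m-c\|^2\leq\|x_n-c\|^2$ gives $f_m\geq f_n-\varepsilon_n$ on $\Omega$ for $m\geq n$. Since $f_m\to0$ pointwise, we obtain $f_n\leq\varepsilon_n$. Lemma~\ref{l:dini} provides the lower bound.
\end{proof}

The following consequence of Baire's theorem says when such uniformity implies strong convergence.

\begin{lemma}\label{l:codim}
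Let $B$ be a bounded closed convex subset of a Hilbert space $H$, with $0\in B$. There are unit vectors $e_k\weakly0$ with $\sup_{b\in B}|\scal{e_k}{b}|\to0$ if and only if $\spn B$ has infinite algebraic co-dimension in $H$.
\end{lemma}
\begin{proof}
Suppose that $\spn B+F=H$, where $F$ is a finite-dimensional subspace with closed unit ball $B_F$. The set $B-B+B_F$ is closed, convex, balanced and absorbing, so it contains a ball about $0$ of some radius $r>0$. Hence $r\leq2\sup_{b\in B}|\scal{e}{b}|+\|P_Fe\|$ for every unit vector $e$, and no such sequence exists.

Now suppose that the co-dimension is infinite. For every finite-dimensional subspace $F$ and every $\varepsilon>0$, the closed convex set $P_{F^\perp}(B-B)$ omits a point of $F^\perp$ of norm at most $\varepsilon$. Separation yields a unit vector $e\in F^\perp$ with $|\scal{e}{\cdot}|\leq\varepsilon$ on $B$. We can thus choose an orthonormal sequence $(e_k)$ recursively.
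\end{proof}

\section{Asymptotic behaviour of symmetric mappings}

The \emph{minimal displacement vector} of an averaged mapping $T$ is $v:=P_{\overline{\ran}(\Id-T)}0$.

\begin{fact}\label{f:basic}
{\rm (See \cite[Facts~3.3 and~3.4, and the proof of Lemma~3.9]{BDM} and \cite[Chapter~4]{BC}.)}
Let $T$ be averaged, suppose that $C:=\Fix(v+T)\neq\varnothing$, let $x\in X$, and set $x_n:=T^nx+nv$.
\begin{enumerate}
\item $C$ is closed and convex, $C-\RR_+v\subseteq C$, and $T^nc=c-nv$ for $c\in C$.
\item $(x_n)$ is Fej\'er monotone with respect to $C$, and $\sum_n\|x_{n+1}-x_n\|^2<\infty$.
\item If $v=0$, then $(x_n)$ converges weakly to a point of $C$.
\item If $w_n\weakly w$ and $w_n-Tw_n\to0$, then $w\in\Fix T$.
\end{enumerate}
\end{fact}

By (i), all the sequences \eqref{e:diff} converge if and only if all the sequences $(T^nx+nv)$ do, in either topology. If $T$ is symmetric, then $v\in X^G$, the set $C$ is invariant, and $P_C0\in X^G$. Moving the origin to $P_C0$ preserves symmetry, so \emph{we may and do assume that $0\in C$.}

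All our counterexamples come from the next lemma. It imitates a sequence of projections by one mapping, with each projection acting on its own time scale. Related constructions of convex functions from nested convex sets are used in \cite{BP}.

\begin{lemma}\label{l:track}
Let $v\in X^G$, let $(K_j)_{j\in\NN}$ be invariant closed convex sets containing $-\RR_+v$, let $(\omega_j)_{j\in\NN}$ be positive numbers with sum $1$, and set
\[
T:=-v+\sum_{j\in\NN}\omega_jP_{K_j}.
\]
\begin{enumerate}
\item $T$ is a symmetric proximal (hence averaged) mapping with minimal displacement vector $v$, and $\Fix(v+T)=\bigcap_jK_j$.
\item Let $(p_j)_{j\in\NN}$ lie in the closed unit ball and set $n_0:=0$. For $j\geq1$, let $\gamma_j\geq0$ and integers $m_j\geq1$ and $n_j\geq n_{j-1}+m_j$ satisfy
\begin{equation}\label{e:param}
\max\big\{\omega_j(1+n_0+\dots+n_{j-1}),\ 2(1-\omega_j)^{m_j},\ m_j\gamma_j\big\}\leq2^{-j-4}.
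\end{equation}
Suppose that, whenever $j\geq 1$, $n_{j-1}\leq n<n_j$ and $y\in[p_{j-1},p_j]$,
\begin{gather}
y-nv\in K_0\cap\dots\cap K_{j-1}\quad\text{and}\quad p_j-nv\in K_j,\label{e:tra}\\
\|P_{K_j}(y-nv)-(p_j-nv)\|\leq\gamma_j\quad\text{if } n<n_{j-1}+m_j.\label{e:trb}
\end{gather}
Then $\|T^{n_j}p_0+n_jv-p_j\|\leq1/4$ for every $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): $T$ is symmetric and nonexpansive, and it is the gradient of the convex function $\frac12\sum_j\omega_j(\|\cdot\|^2-d_{K_j}^2)-\scal{v}{\cdot}$. It is therefore a proximal mapping, by Moreau's characterization \cite{Mor}. Since $0\in K_j$, we have $\scal{x-v-Tx}{x}\geq\sum_j\omega_jd_{K_j}^2(x)$, which identifies $\Fix(v+T)$. Finally, $T^n0=-nv$, so $n\|v\|\leq n\|x-Tx\|+2\|x\|$ for all $n$ and $x$. Thus $v=0-T0$ has minimal norm in $\overline{\ran}(\Id-T)$.

(ii): For $n=n_{j-1}+i\leq n_j$, set
\[
y_n:=\begin{cases}p_j+(1-\omega_j)^i(p_{j-1}-p_j),&\text{if }0\leq i<m_j;\\ p_j,&\text{if }i\geq m_j,\end{cases}
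\qquad w_n:=y_n-nv.
\]
Let $n_{j-1}\leq n<n_j$. Then $Tw_n-w_{n+1}=y_n-y_{n+1}+\sum_l\omega_l(P_{K_l}w_n-w_n)$. The terms with $l<j$ vanish. Those with $l>j$ have norm at most $\omega_l$, because $-nv\in K_l$. The term with $l=j$ is within $\gamma_j$ of $\omega_j(p_j-y_n)$ during the first $m_j$ steps, and equal to it afterwards. Moreover, $y_{n+1}-y_n=\omega_j(p_j-y_n)$, except for one error of size at most $2(1-\omega_j)^{m_j}$. Hence, by \eqref{e:param},
\[
\sum_n\|Tw_n-w_{n+1}\|\leq\sum_{j\geq1}\Big(m_j\gamma_j+2(1-\omega_j)^{m_j}+n_j\sum_{l>j}\omega_l\Big)\leq\frac3{16}.
\]
As $T$ is nonexpansive, $\|T^np_0-w_n\|\leq3/16$ for all $n$.
\end{proof}

Our first theorem shows that weak convergence is always uniform over the group. This mode of convergence is familiar from concentration compactness \cite{Lio,TF}.

\begin{theorem}\label{t:vanish}
Let $T$ be averaged and symmetric with $\Fix T\neq\varnothing$, let $x\in X$, and let $z$ be the weak limit of $(T^nx)$. Then
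\[
(\forall u\in X)\quad\sup_{g\in G}|\scal{g(T^nx-z)}{u}|\to0.
\]
\end{theorem}
\begin{proof}
Set $x_n:=T^nx$ and $C:=\Fix T$. If the claim fails, then there are $n_k\to\infty$ and $g_k\in G$ such that $g_kx_{n_k}\weakly c_1$ and $g_kz\weakly c_2$, where $c_1\neq c_2$. Since $C$ is invariant and weakly closed, $c_2\in C$. Since $(\Id-T)g_kx_{n_k}=g_k(x_{n_k}-x_{n_k+1})\to0$, Fact~\ref{f:basic}(iv) gives $c_1\in C$. Proposition~\ref{p:unif} now yields the contradiction
\[
\|c_1-c_2\|^2=\lim_k\scal{x_{n_k}-z}{g_k^{-1}c_1-g_k^{-1}c_2}=0.\qedhere
\]
\end{proof}

\begin{example}\label{ex:lp}
Let $T$ be averaged, have a fixed point, and commute with shifts of the independent variable. If $X=\ell^2(\ZZ^d)$, then the iterates of $T$ converge uniformly, hence in $\ell^p$ for every $p>2$. If $X=H^1(\RR^d)$ with $d\geq3$, then they converge in $L^p$ for $2<p<2d/(d-2)$. Indeed, by Theorem~\ref{t:vanish} and Rellich's theorem, the $L^2$ norms of $T^nx-z$ over unit balls tend to $0$ uniformly, and for a bounded sequence in $H^1$ this implies convergence in those $L^p$ \cite[Lemma~I.1]{Lio}.
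\end{example}

We now describe the only obstruction to strong convergence. It involves $G$ and $C$, but no mapping.

\begin{definition}
Let $C$ be an invariant closed convex set containing $0$. Let $(e_k)_{k\in\NN}$ be unit vectors, and write $\varphi_k(g):=\scal{ge_k}{e_k}$. We call $(e_k)$ an \emph{escape sequence} for $(G,C)$ if
\begin{itemize}
\item[(E1)] $\sup_{g\in G}|\scal{ge_k}{u}|\to0$ for every $u\in X$;
\item[(E2)] $\scal{e_k}{c}\to0$ uniformly for $c$ in bounded subsets of $C$;
\item[(E3)] there are $\varepsilon_k\to0$ such that $\varphi_l\geq\max\{\varphi_k,0\}-\varepsilon_k$ on $G$ whenever $l\geq k$.
\end{itemize}
\end{definition}

Up to small errors, (E3) says that the angle between $e_k$ and $ge_k$ is never obtuse and decreases with $k$. This is impossible if $-\Id\in G$, so the next result contains the Hilbert space case of the theorem on odd averaged mappings.

\begin{theorem}[characterization of strong convergence]\label{t:main}
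Let $C$ be an invariant closed convex set containing $0$. These statements are equivalent:
\begin{enumerate}
\item Every symmetric averaged $T$ with $\Fix T=C$ has strongly convergent orbits.
\item Every symmetric proximal mapping $T$ with $\Fix T=C$ has strongly convergent orbits.
\item There is no escape sequence for $(G,C)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii): Proximal mappings are averaged.

(iii)$\Rightarrow$(i): Suppose that $x_n:=T^nx$ converges to $z$ weakly but not strongly. Set $y_n:=x_n-z$; then $\|y_n\|$ decreases to some $\rho>0$. The vectors $e_n:=y_n/\|y_n\|$ satisfy (E1) by Theorem~\ref{t:vanish} and (E2) by Proposition~\ref{p:unif}. We show that they satisfy (E3).

Let $m\geq n$, $k\in\NN$ and $g\in G$. Since $T$ is symmetric and nonexpansive, $\|x_{m+k}-gx_m\|\leq\|x_{n+k}-gx_n\|$. Since $(\|x_n\|)$ decreases, this gives
\[
\scal{x_{m+k}}{gx_m}\geq\scal{x_{n+k}}{gx_n}-\big(\|x_n\|^2-\lim_i\|x_i\|^2\big).
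\]
In the identity $\scal{x_p}{gx_q}=\scal{y_p}{gy_q}+\scal{z}{gz}+\scal{y_p}{gz}+\scal{g^{-1}z}{y_q}$, the last two terms tend to $0$ as $p,q\to\infty$, uniformly in $g$, by Proposition~\ref{p:unif}. Hence there are $\eta_n\to0$ such that
\begin{equation}\label{e:key}
(\forall m\geq n)(\forall k\in\NN)\quad\scal{y_{m+k}}{My_m}\geq\scal{y_{n+k}}{My_n}-\eta_n
\end{equation}
for all $M\in G$. By continuity, \eqref{e:key} holds for all $M$ in the closure $\Omega$ of $G$ in the weak operator topology, and $\Omega$ is compact.

Set $f_n(M):=\scal{y_n}{My_n}$. Taking $k=0$ shows that $f_m\geq f_n-\eta_n$ on $\Omega$. For fixed $k$ we have $y_{m+k}-y_m\to0$ as $m\to\infty$, so \eqref{e:key} also gives
\[
\liminf_m f_m(M)\geq\scal{y_{n+k}}{My_n}-\eta_n.
\]
Letting first $k\to\infty$ and then $n\to\infty$, we find that $\liminf_mf_m(M)\geq0$. By Lemma~\ref{l:dini}, $\liminf_n\min_\Omega f_n\geq0$. Because $\varphi_n-\rho^{-2}f_n\to0$ uniformly on $G$, (E3) follows.

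(ii)$\Rightarrow$(iii): Let $(e_k)$ be an escape sequence, and set $\delta:=1/800$ and $\delta_k:=2^{-k}\delta$. After passing to a subsequence, we have, for all $l>k$, $g\in G$, and $c\in C$ with $\|c\|\leq3$,
\begin{equation}\label{e:sub}
|\scal{ge_l}{e_k}|\leq\delta_k,\qquad|\scal{e_k}{c}|\leq\delta_k,\qquad\varphi_{k+1}(g)\geq\max\{\varphi_k(g),0\}-\delta_k.
\end{equation}
As in Hundal's example \cite{Hun}, we join consecutive vectors by arcs:
\[
u(k\pi/2+a):=(\cos a)e_k+(\sin a)e_{k+1}\qquad(k\in\NN,\ 0\leq a\leq\pi/2).
\]
Note that $\|u\|\leq2$ and $\|u'\|\leq2$. For $t\geq0$, set
\[
D(t):=\overline{\conv}\big(\{0\}\cup\{gu(\tau)\mid g\in G,\ \tau\geq t\}\big)\quad\text{and}\quad K(t):=C+D(t).
\]
Since $D(t)$ is weakly compact, $K(t)$ is closed. It is also convex and invariant, and it decreases with $t$. By (E1), any points chosen in $D(t)$ tend weakly to $0$ as $t\to\infty$. As $C$ is weakly closed, $\bigcap_tK(t)=C$.

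Let $t=k\pi/2+a$ with $0<a<\pi/2$. We claim that
\begin{equation}\label{e:normal}
\scal{u'(t)}{y-u(t)}\geq-7\delta_k\quad\text{for all } y\in K(t)\text{ with }\|y\|\leq1.
\end{equation}
If $\tau=k\pi/2+b$ with $a\leq b\leq\pi/2$, then \eqref{e:sub} yields
\begin{align*}
\scal{u'(t)}{gu(\tau)}&\geq\cos a\sin b\,\varphi_{k+1}(g)-\sin a\cos b\,\varphi_k(g)-2\delta_k\\
&\geq\sin(b-a)\max\{\varphi_k(g),0\}-3\delta_k\geq-3\delta_k.
\end{align*}
If $\tau\geq(k+1)\pi/2$, then $\scal{u'(t)}{gu(\tau)}$ expands into four terms, each at least $-\delta_k$. Thus $\scal{u'(t)}{\cdot}\geq-4\delta_k$ on $D(t)$. Write $y=c+d$ with $c\in C$ and $d\in D(t)$. Then $\|c\|\leq3$, so $\scal{u'(t)}{c}\geq-2\delta_k$. Finally, $\scal{u'(t)}{u(t)}=\cos(2a)\scal{e_k}{e_{k+1}}\leq\delta_k$. This proves \eqref{e:normal}.

Choose $0=t_0<t_1<\cdots$, including all positive multiples of $\pi/2$, so that the gaps $h_j:=t_j-t_{j-1}$ satisfy $\sum_jh_j^2\leq\delta$. Set
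\[
K_j:=K(t_j),\qquad p_0:=e_0\in K_0,\qquad p_j:=P_{K_j}p_{j-1},\qquad r_j:=p_j-u(t_j).
\]
Then $\|p_j\|\leq1$, and $\scal{p_j-p_{j-1}}{r_j}\leq0$ because $u(t_j)\in K_j$. Suppose that $[t_{j-1},t_j]$ belongs to the $k$th arc. Integrating \eqref{e:normal} over this interval with $y=p_j$ gives $\scal{u(t_j)-u(t_{j-1})}{r_j}\geq-7\delta_kh_j-2h_j^2$. Therefore
\[
\|r_j\|^2-\|r_{j-1}\|^2\leq2\scal{r_j-r_{j-1}}{r_j}\leq14\delta_kh_j+4h_j^2.
\]
Since $r_0=0$, summation yields $\|r_j\|^2\leq(14\pi+4)\delta<1/16$ for all $j$.

We apply Lemma~\ref{l:track} with $v=0$, $\gamma_j=0$ and $n_j=n_{j-1}+m_j$. Choose $\omega_1,m_1,\omega_2,m_2,\dots$ in this order so that \eqref{e:param} holds, and set $\omega_0:=1-\sum_{j\geq1}\omega_j$. Conditions \eqref{e:tra} and \eqref{e:trb} hold because the segment $[p_{j-1},p_j]$ lies in $K_{j-1}$ and is mapped to $p_j$ by $P_{K_j}$. We obtain a symmetric proximal mapping $T$ with $\Fix T=C$ and $\|T^{n_j}e_0-u(t_j)\|\leq1/2$. The orbit of $e_0$ thus passes within $1/2$ of $e_0,e_1,e_2,\dots$ in turn. Since $\|e_k-e_{k+1}\|>7/5$, it is not a Cauchy sequence.
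\end{proof}

Let us say that $G$ \emph{forces strong convergence} if every symmetric averaged mapping with a fixed point has strongly convergent orbits. By Theorem~\ref{t:main}, this holds exactly when $(G,\{0\})$ has no escape sequence. We now decide this for several classes of groups.

\begin{theorem}[compact groups]\label{t:compact}
Let $G$ be compact. The statements of Theorem~\ref{t:main} hold if and only if $\spn(C\cap X^G)$ has finite algebraic co-dimension in $X^G$. In particular, $G$ forces strong convergence if and only if $\dim X^G<\infty$.
\end{theorem}
\begin{proof}
Let $dg$ be the Haar probability measure. Then $\Pi:=\int g\,dg$ is the projector onto $X^G$, and $\Pi C=C\cap X^G$. Let $B$ be the intersection of $C\cap X^G$ with the closed unit ball. If the co-dimension is infinite, then Lemma~\ref{l:codim}, applied in $X^G$, gives an escape sequence: indeed, $\varphi_k\equiv1$ and $\scal{e_k}{c}=\scal{e_k}{\Pi c}$.

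Conversely, let $(e_k)$ be an escape sequence, and fix $k$ with $\varepsilon_k\leq1/4$. The open set $\{\varphi_k>3/4\}$ has measure $\mu>0$. For $l\geq k$, we have $\varphi_l\geq1/2$ on this set and $\varphi_l\geq-\varepsilon_l$ everywhere. Hence $\|\Pi e_l\|^2=\int\varphi_l\,dg\geq\mu/2-\varepsilon_l$. So the unit vectors $\Pi e_l/\|\Pi e_l\|$ are defined for large $l$ and tend to $0$ weakly, and uniformly on $B$. By Lemma~\ref{l:codim}, the co-dimension is infinite.
\end{proof}

We say that $G$ has a \emph{spectral gap on} a subspace $H$ if there are $g_1,\dots,g_r\in G$ and $\gamma\in\left]0,1\right[$ such that
\begin{equation}\label{e:gap}
(\forall x\in H)\quad\sum_{i=1}^r\|g_ix-x\|^2\geq\gamma\|x\|^2.
\end{equation}
We call $G$ \emph{mixing} if it is countably infinite and $\{g\in G\mid|\scal{gx}{x}|>\eta\}$ is finite for all $x\in X$ and $\eta>0$. Amenability refers to the discrete topology; abelian and solvable groups are amenable.

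\begin{fact}[Kesten]\label{f:kesten}
{\rm (See \cite{Kes} and \cite[Appendix~G]{BHV}.)}
For a finitely supported symmetric random walk on an amenable group, the probabilities $\pi_n$ of being at the starting point after $n$ steps satisfy $\pi_{2n}^{1/(2n)}\to1$. If a countable group $\Gamma$ is not amenable, then its left translations have a spectral gap on $\ell^2(\Gamma)$.
\end{fact}

\begin{theorem}[spectral gap]\label{t:gap}\leavevmode
\begin{enumerate}
\item If $G$ is amenable and has a spectral gap on a closed subspace of finite co-dimension, then $G$ forces strong convergence.
\item If $G$ is mixing and forces strong convergence, then $G$ has a spectral gap on $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): With the data of \eqref{e:gap}, set $M:=\frac1{4r}\sum_i(2\Id+g_i+g_i^{-1})$ and $\lambda:=1-\gamma/(4r)$. Then $M$ is positive semidefinite, $\|P_HMP_H\|\leq\lambda$, and $M^n-(P_HMP_H)^n$ has finite rank. Suppose that $(e_k)$ is an escape sequence. Since $e_k\weakly0$, we get $\limsup_k\scal{M^ne_k}{e_k}\leq\lambda^n$. On the other hand, $M^n$ is a convex combination of elements of $G$, in which the weight of $\Id$ is the return probability $\pi_n$ of a symmetric random walk. By (E3), $\scal{M^ne_k}{e_k}\geq\pi_n-\varepsilon_k$. Thus $\pi_n\leq\lambda^n$, contrary to Fact~\ref{f:kesten}.

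(ii): Suppose that there is no spectral gap. Then there is a sequence $(a_j)$ of unit vectors that is \emph{almost invariant}, i.e., $ga_j-a_j\to0$ for each $g\in G$.

Every such sequence satisfies (E1). To see this, let $\|u\|=1$ and $\eta>0$, let $\nu$ be the number of $h\in G$ with $|\scal{hu}{u}|>\eta$, and let $F\subseteq G$ be finite and nonempty. For every $g\in G$, expanding the square gives $\big\||F|^{-1}\sum_{h\in F}hgu\big\|^2\leq\eta+\nu/|F|$. Hence
\[
\sup_{g\in G}|\scal{a_j}{gu}|\leq\sqrt{\eta+\nu/|F|}+\max_{h\in F}\|h^{-1}a_j-a_j\|.
\]
Now let $j\to\infty$, then $|F|\to\infty$, and then $\eta\to0$.

Enumerate $G$ and let $N\geq2$. Pick $b_1,\dots,b_N$ successively from $(a_j)$, each so far out that
\begin{itemize}
\item $\|gb_j-b_j\|\leq1/N$ for the first $N$ elements $g$ of $G$;
\item $|\scal{gb_j}{b_i}|\leq1/N^2$ for all $g\in G$ and $i<j$;
\item $\scal{gb_j}{b_j}\geq0$ for the finitely many $g$ such that $|\scal{gb_i}{b_i}|>1/N$ for some $i<j$.
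\end{itemize}
For each $g$, at most one $j$ has $\scal{gb_j}{b_j}<-1/N$. Thus $\xi_N:=N^{-1/2}\sum_jb_j$ satisfies $\scal{g\xi_N}{\xi_N}\geq-3/N$ for all $g\in G$. Furthermore, $\|\xi_N\|\to1$, and $g\xi_N-\xi_N\to0$ for each $g$. The vectors $e_N:=\xi_N/\|\xi_N\|$ are therefore almost invariant, so they satisfy (E1). We have $\varphi_N\to1$ pointwise and $\liminf_N\inf_G\varphi_N\geq0$. As each $\varphi_k$ vanishes at infinity, it follows that
\[
(\forall k)\quad\liminf_N\,\inf_G\big(\varphi_N-\max\{\varphi_k,0\}\big)\geq0.
\]
Hence a subsequence satisfies (E3), and it is an escape sequence for $(G,\{0\})$.
\end{proof}

Let us apply this to one surjective linear isometry $U$ in place of $-\Id$. Let $X_p$ be the closed span of the finite-dimensional $U$-invariant subspaces, and set $X_c:=X_p^\perp$. By the Riemann--Lebesgue lemma, the assumption below holds whenever $U$ has no singular continuous spectrum.

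\begin{corollary}\label{c:single}
Suppose that $U^nx\weakly0$ for all $x\in X_c$. Then $\{U^n\mid n\in\ZZ\}$ forces strong convergence if and only if $\dim\Fix U<\infty$ and $\Id-U$ is bounded below on $X_c$.
\end{corollary}
\begin{proof}
If one of the two conditions fails, then Theorem~\ref{t:compact} or Theorem~\ref{t:gap}(ii) gives an escape sequence in $\Fix U$ or in $X_c$. It is also an escape sequence in $X$.

Assume that both conditions hold and that $(e_k)$ is an escape sequence. Set $a_k:=P_{X_p}e_k$. The powers of $U|_{X_p}$ are dense in a compact group $G_p$. Given $l\geq k$, there are thus $n_i\to\infty$ with $U^{n_i}a_k\to a_k$ and $U^{n_i}a_l\to a_l$. Evaluating (E3) at $U^{n+n_i}$ and letting $i\to\infty$, we get
\[
(\forall n\in\ZZ)\quad\scal{U^na_l}{a_l}\geq\max\{\scal{U^na_k}{a_k},0\}-\varepsilon_k.
\]
The case $n=0$ shows that $(\|a_k\|)$ converges. If the limit were positive, then a tail of $(a_k/\|a_k\|)$ would be an escape sequence for $G_p$, contrary to Theorem~\ref{t:compact}. So $a_k\to0$. But then the vectors $e_k-a_k$, once normalized, form an escape sequence in $X_c$, contrary to Theorem~\ref{t:gap}(i).
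\end{proof}

The next two examples show that $p=2$ must be excluded in the first part of Example~\ref{ex:lp}, that amenability is needed in Theorem~\ref{t:gap}(i), and that invariance under all rigid motions is not enough.

\begin{example}
Let $\Gamma$ be a countably infinite group acting on $\ell^2(\Gamma)$ by left translations. Set $F_0:=\{1\}$ and $F_{k+1}:=F_k\cup F_kh_k$, where $h_k\in\Gamma$ is chosen to make the union disjoint. Let $e_k$ be the normalized indicator function of $F_k$. Then $\varphi_k(g)=|gF_k\cap F_k|/|F_k|$ is nonnegative and increases with $k$, and (E1) holds because $\|e_k\|_\infty\to0$. So $\Gamma$ does not force strong convergence. In view of Fact~\ref{f:kesten} and Theorem~\ref{t:gap}(i), \emph{a countable group is amenable if and only if each of its orthogonal representations with a spectral gap forces strong convergence.}
\end{example}

\begin{example}
Let the rigid motions of $\RR^d$ act on $L^2(\RR^d)$. For $k\geq1$, let $e_k$ be the normalization of $s\mapsto\exp(-|s|^2/(2k^2))$. Then $\|e_k\|_\infty\to0$, and $\varphi_k(g)=\exp(-|g(0)|^2/(4k^2))$ is positive and increases with $k$. Hence some proximal mapping commutes with all rigid motions, has $0$ as its only fixed point, and has an orbit that does not converge in $L^2$.
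\end{example}

\section{Mappings without fixed points}

We now allow $v\neq0$. In this section,
\begin{equation}
\boxed{\ G\text{ is compact, with Haar probability measure } dg.\ }
\end{equation}
By the Peter--Weyl theorem (see, e.g., \cite[Chapter~5]{Fol}), every invariant closed subspace $N$ is an orthogonal sum of finite-dimensional irreducible subspaces. Irreducibility is understood over $\RR$. We call $N$ \emph{multiplicity-free} if it does not contain two orthogonal irreducible subspaces that are isomorphic as representations of $G$.

For the trivial group this means $\dim N\leq1$. The next result therefore extends \cite[Theorem~3.11]{BDM}, which gives convergence when $X$ is finite-dimensional and $\Fix(v+T)$ has co-dimension at most $1$. The proof in \cite{BDM} rests on the fact that a line meets a sphere in a discrete set. This is no longer available, since $T^nx+nv$ might circle slowly within an irreducible subspace. We exclude such motion by showing that the displacement over a dyadic block of time must nearly double from one block to the next.

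\begin{theorem}[multiplicity one]\label{t:mult}
Let $T$ be averaged and symmetric. Suppose that $\Fix(v+T)$ contains an invariant closed convex set $C_0$ such that $\ri C_0\neq\varnothing$ and $(C_0-C_0)^\perp$ is multiplicity-free. Then $(T^nx+nv)$ and $(T^nx-T^ny)$ converge strongly for all $x$ and $y$ in $X$.
\end{theorem}
\begin{proof}
Recall that $0\in\Fix(v+T)$. Set $N:=(C_0-C_0)^\perp$, $Y:=N^\perp$, $\Pi:=\int g\,dg$, and
\[
x_n:=T^nx+nv,\quad\Delta(n,k):=x_{n+k}-x_n,\quad s_n:=-\scal{x_n}{v},\quad q_n:=\|x_n-\Pi x_n\|^2.
\]
The projector $P_Y$ commutes with $G$ and with $\Pi$. By Fact~\ref{f:raik}, $(P_Yx_n)$ has finite length.

\emph{Step 1: monotone quantities.} Fej\'er monotonicity with respect to $-\RR_+v$ shows that $(s_n)$ increases (compare \cite[Proposition~2.4]{BDM}). Since $T0=-v$, we also have $\|x_{n+1}-nv\|=\|T^{n+1}x-T0\|\leq\|T^nx\|=\|x_n-nv\|$. Hence
\begin{equation}\label{e:s}
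0\leq2n(s_{n+1}-s_n)\leq\|x_n\|^2-\|x_{n+1}\|^2.
\end{equation}
Because $gv=v$, we have
\[
\Psi(n,k,g):=\|T^{n+k}x-T^ngx\|^2-k^2\|v\|^2=\|x_{n+k}-gx_n\|^2+2k(s_{n+k}-s_n).
\]
This quantity decreases in $n$, and so does its mean over $G$, which is
\begin{equation}\label{e:psi}
\psi(n,k):=\|\Pi\Delta(n,k)\|^2+q_{n+k}+q_n+2k(s_{n+k}-s_n).
\end{equation}
Taking $k=0$, we see that $(q_n)$ decreases, that $(\scal{x_n}{gx_n})$ converges for each $g$, and that
\begin{equation}\label{e:equi}
\|x_n-gx_n\|\leq\|x-gx\|.
\end{equation}

\emph{Step 2: the fixed part of $N$.} By assumption, $\dim(N\cap X^G)\leq1$. Let $t_n$ be the coordinate of $x_n$ along a unit vector of $N\cap X^G$, or $t_n:=0$ if there is none. The sequence $t_n^2=\|x_n\|^2-q_n-\|\Pi P_Yx_n\|^2$ has bounded variation. Set $\tau_n:=t_n|t_n|$. Distinguishing equal and opposite signs, we find that
\[
|\tau_{n+1}-\tau_n|\leq|t_{n+1}^2-t_n^2|+(t_{n+1}-t_n)^2\quad\text{and}\quad(t_m-t_n)^2\leq2|\tau_m-\tau_n|.
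\]
By Fact~\ref{f:basic}(ii), $(\tau_n)$ has bounded variation. Thus $(t_n)$ converges, and
\begin{equation}\label{e:triv}
\|\Pi\Delta(n,k)\|^2\leq2\|x\|\,\|P_Y\Delta(n,k)\|+2|\tau_{n+k}-\tau_n|.
\end{equation}
In view of \eqref{e:s}, the numbers
\[
\beta_n:=\sum_{i\geq n}\Big(\|P_Y\Delta(i,1)\|+|\tau_{i+1}-\tau_i|+i(s_{i+1}-s_i)+(q_i-q_{i+1})\Big)
\]
are finite and decrease to $0$.

\emph{Step 3: comparing increments.} For continuous $f\colon G\to\RR$, set $M_f:=\int f(g)g\,dg$. This operator preserves invariant closed subspaces, and $\|M_f\|\leq\|f\|_\infty$. Suppose that $\int f\,dg=0$. Then $\int f(g)\Psi(n,k,g)\,dg=-2\scal{x_{n+k}}{M_fx_n}$. Since $\Psi$ decreases in $n$, we get, for $m\geq n$,
\[
2|\scal{x_{n+k}}{M_fx_n}-\scal{x_{m+k}}{M_fx_m}|\leq\|f\|_\infty\big(\psi(n,k)-\psi(m,k)\big).
\]
We combine this inequality with its case $k=0$. By \eqref{e:psi},
\[
\psi(n,k)-\psi(m,k)+\psi(n,0)-\psi(m,0)\leq\|\Pi\Delta(n,k)\|^2+2k(s_{n+k}-s_n)+4(q_n-q_{m+k}).
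\]
If $k\leq n$, then $k(s_{n+k}-s_n)\leq\sum_{i=n}^{n+k-1}i(s_{i+1}-s_i)$. Together with \eqref{e:triv}, this shows that for $k\leq n\leq m$,
\begin{equation}\label{e:comp}
|\scal{\Delta(n,k)}{M_fx_n}-\scal{\Delta(m,k)}{M_fx_m}|\leq(\|x\|+2)\|f\|_\infty(\beta_n-\beta_{m+k}).
\end{equation}

\emph{Step 4: the other summands of $N$.} Write $N$ as an orthogonal sum of pairwise nonisomorphic irreducible subspaces. Let $V$ be a summand on which $G$ acts nontrivially, so that $\Pi V=\{0\}$. Set $\xi_n:=P_Vx_n$ and $\delta(n,k):=\xi_{n+k}-\xi_n$. We shall prove that $(\xi_n)$ converges.

For $a,b\in V$, the function $f(g):=\scal{a}{gb}$ has mean zero. For fixed $b\in V$ and $b'\in X$, the linear map $a\mapsto M_fb'=\int\scal{a}{gb}\,gb'\,dg$ commutes with $G$. By Schur's lemma, it is zero if $b'$ lies in another summand of $N$. If $b'=b$, then it is self-adjoint on $V$ with trace $\|b\|^2$. Its eigenspaces are invariant, so it is a multiple of the identity. Thus
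\begin{equation}\label{e:schur}
M_f=0\text{ on }N\cap V^\perp\qquad\text{and}\qquad M_fb=\frac{\|b\|^2}{\dim V}\,a.
\end{equation}
The character $\chi(g):=\operatorname{tr}(g|_V)$ is a sum of such functions. The operator $M_\chi|_V$ is self-adjoint, commutes with $G$, and has trace $\int\chi^2\,dg>0$. So it equals $\kappa\Id$ for some $\kappa>0$. By Step~1 and dominated convergence, $\scal{x_n}{M_\chi x_n}=\kappa\|\xi_n\|^2+\scal{P_Yx_n}{M_\chi P_Yx_n}$ converges. Hence $(\|\xi_n\|)$ converges. We may assume that the limit is positive.

Apply \eqref{e:comp} to $f(g)=\scal{a}{g\xi_n}$, where $a$ is a unit vector in $V$; note that $\|f\|_\infty\leq\|x\|$. The components in $Y$ contribute at most $\|x\|^2(\beta_n-\beta_{m+k})$ to each of the two inner products. By \eqref{e:schur}, the rest of their difference is
\[
\frac{\|\xi_n\|^2}{\dim V}\scal{\delta(n,k)-\delta(m,k)}{a}-\scal{\delta(m,k)}{M_f(\xi_m-\xi_n)}.
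\]
Taking the supremum over $a$, we obtain a constant $L$ such that, for all large $n$ and all $k\leq n\leq m$,
\begin{equation}\label{e:star}
\|\delta(n,k)-\delta(m,k)\|\leq L(\beta_n-\beta_{m+k})+L\|\delta(m,k)\|\,\|\xi_m-\xi_n\|.
\end{equation}
As $m\to\infty$, we have $\delta(m,k)\to0$. Hence, for large $n$,
\begin{equation}\label{e:slow}
\max_{k\leq n}\|\delta(n,k)\|\leq L\beta_n.
\end{equation}

Now let $n=k=2^j$, and set $\zeta_j:=\delta(n,n)$ and $\sigma_j:=\beta_n-\beta_{4n}$. Then $\sum_j\sigma_j<\infty$. Let $m\in\{2n,3n\}$. By \eqref{e:slow}, $L\|\xi_m-\xi_n\|\leq2L^2\beta_n\leq1/5$ for large $j$. Inserting $\|\delta(m,n)\|\leq\|\zeta_j\|+\|\zeta_j-\delta(m,n)\|$ into \eqref{e:star}, we deduce that
\[
\|\zeta_j-\delta(m,n)\|\leq\tfrac54L\sigma_j+\tfrac14\|\zeta_j\|.
\]
Since $\zeta_{j+1}=\delta(2n,n)+\delta(3n,n)$, it follows that $\|\zeta_{j+1}\|\geq\frac32\|\zeta_j\|-\frac52L\sigma_j$. Equivalently,
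\[
\|\zeta_j\|\leq2\big(\|\zeta_{j+1}\|-\|\zeta_j\|\big)+5L\sigma_j.
\]
The sequence $(\zeta_j)$ is bounded, so $\sum_j\|\zeta_j\|<\infty$. Thus $(\xi_{2^j})$ converges, and so does $(\xi_n)$ by \eqref{e:slow}.

\emph{Step 5: compactness.} We have shown that $(P_Yx_n)$ converges strongly and $(P_Nx_n)$ weakly. Let $\varepsilon>0$, and take a continuous $f\geq0$ of mean $1$ that vanishes outside $\{g\mid\|x-gx\|<\varepsilon\}$. By \eqref{e:equi}, $\|P_Nx_n-M_fP_Nx_n\|\leq\varepsilon$ for all $n$. By the Peter--Weyl theorem, $f$ is a uniform limit of finite sums $\tilde f$ of matrix coefficients of irreducible representations. Each $M_{\tilde f}|_N$ has finite rank, since it vanishes on all but finitely many summands by the argument for \eqref{e:schur}. So $M_f|_N$ is compact. Hence $\{P_Nx_n\}$ is totally bounded, and $(P_Nx_n)$ converges strongly.
\end{proof}

The multiplicity condition cannot be weakened, even if we ask only for weak convergence.

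\begin{theorem}\label{t:sharp}
Let $v\in X^G$, and let $C$ be an invariant closed convex set such that $\ri C\neq\varnothing$, $-\RR_+v\subseteq C$ and $\RR v\not\subseteq C$. Let $\mathcal T$ be the class of symmetric averaged mappings $T$ with minimal displacement vector $v$ and $\Fix(v+T)=C$. These statements are equivalent:
\begin{enumerate}
\item For every $T\in\mathcal T$, all the sequences \eqref{e:diff} converge strongly.
\item For every proximal mapping $T\in\mathcal T$, all the sequences \eqref{e:diff} converge weakly.
\item $N:=(C-C)^\perp$ is multiplicity-free.
\end{enumerate}
\end{theorem}
\begin{proof}
(iii)$\Rightarrow$(i) is Theorem~\ref{t:mult}, and (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii): Suppose that $N$ contains orthogonal irreducible subspaces $V$ and $V'$ with an isomorphism $J\colon V\to V'$ commuting with $G$. Since $J^*J$ is a multiple of the identity, we may take $J$ isometric. For $\theta\in\RR$, set $J_\theta:=(\cos\theta)\Id+(\sin\theta)J$ and $V_\theta:=J_\theta V$. Then $V_\theta$ is invariant, and $J_\theta^*J_{\theta'}=\cos(\theta-\theta')\Id$.

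Choose $0=\theta_0<\theta_1<\cdots$, including all positive multiples of $\pi/2$, so finely spaced that $\rho_j:=\prod_{i=1}^j\cos(\theta_i-\theta_{i-1})\geq1/2$ for all $j$. Fix a unit vector $p_0\in V$, and set
\[
p_j:=\rho_jJ_{\theta_j}p_0=P_{V_{\theta_j}}p_{j-1}\qquad\text{and}\qquad F_j:=C+V_{\theta_j}.
\]

We enlarge the sets $F_j$ so that each of them stops acting on the orbit after a finite time. Take $t>0$ with $tv\notin C$, and set $c:=P_C(tv)$, $a:=tv-c$ and $\ell(x):=\scal{a}{c-x}$. Then $a\in X^G\cap N^\perp$ and $\ell\geq0$ on $C$. Moreover, $t\scal{a}{v}=\|a\|^2+\ell(0)>0$. For $y\in N$, the numbers $\ell_n:=\ell(y-nv)$ therefore do not depend on $y$ and increase to $+\infty$. With $\lambda_j>0$ to be chosen, define
\[
K_0:=X\qquad\text{and}\qquad K_j:=\{x\in X\mid d_{F_j}(x)\leq\lambda_j\ell(x)\}\quad(j\geq1).
\]
Each $K_j$ is closed, convex and invariant, and it contains $F_j$.

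Let $y\in[p_{j-1},p_j]$ and $w:=y-nv$. Set $q:=P_{F_j}w=p_j-nv$ and $q':=P_{K_j}w$. Then $\|w-q'\|\leq\|w-q\|\leq1$. The projection inequalities for $K_j$ and for $F_j$ give
\begin{equation}\label{e:close}
\|q'-q\|^2\leq\scal{w-q}{q'-q}\leq\scal{w-q}{q'-P_{F_j}q'}\leq d_{F_j}(q')\leq\lambda_j(\ell_n+\|a\|).
\end{equation}
For $j=1,2,\dots$, choose $\omega_j$, then $m_j$, and then $\lambda_j\leq1/j$, so that \eqref{e:param} holds with $\gamma_j^2:=\lambda_j(\ell_{n_{j-1}+m_j}+\|a\|)$. After that, choose $n_j\geq n_{j-1}+m_j$ with $\lambda_j\ell_{n_j}\geq1$. Finally, set $\omega_0:=1-\sum_{j\geq1}\omega_j$. Now \eqref{e:trb} follows from \eqref{e:close}. Condition \eqref{e:tra} holds because $q\in F_j$, and because $d_{F_i}(w)\leq\|y\|\leq1\leq\lambda_i\ell_n$ for $1\leq i<j$ and $n\geq n_{j-1}$.

Let $T$ be the proximal mapping of Lemma~\ref{l:track}. If $x\in\bigcap_jK_j$, then $d_{F_j}(x)\to0$. Each of $C+V$ and $C+V'$ occurs infinitely often among the $F_j$, so $x\in(C+V)\cap(C+V')=C$. Thus $T\in\mathcal T$. Since $\scal{p_j}{p_0}=\rho_j\cos\theta_j$, Lemma~\ref{l:track}(ii) shows that $\scal{T^np_0-T^n0}{p_0}$ is infinitely often at least $1/4$ and infinitely often at most $-1/4$. So (ii) fails.
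\end{proof}

\begin{remark}
The excluded case $\RR v\subseteq C$ is covered by Theorem~\ref{t:main}. Indeed, $S:=v+T$ then fixes $\RR v$ pointwise, which forces $\scal{Sx-x}{v}=0$ for all $x$. The vector $Sx-S(x-v)$ has norm at most $\|v\|$ and inner product $\|v\|^2$ with $v$, so it equals $v$. Hence $T^nx+nv=S^nx$. In finite dimensions, the closure of $G$ is compact and $\ri C\neq\varnothing$, so every triple $(G,C,v)$ with $C\neq\varnothing$ is now decided.
\end{remark}

\begin{example}
Let $X=\RR^3$, $v\neq0$ and $C=-\RR_+v$, and let $G$ be generated by the rotation about $\RR v$ through the angle $2\pi/m$. The plane $\{v\}^\perp$ is multiplicity-free exactly when $m\geq3$. So a threefold symmetry guarantees the convergence of \eqref{e:diff}, and a twofold symmetry does not. In particular, the answer to \cite[Problem~P3]{BDM}, which is the case without symmetry, is negative. On the other hand, the Douglas--Rachford operator of two disjoint closed balls commutes with the rotations about the line through their centres. Theorem~\ref{t:mult} thus gives the convergence conjectured in \cite[Example~4.1]{BDM}.
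\end{example}

\section{Open problems}

Several cases lie outside the results above.
\begin{itemize}
\item[\textbf{Q1:}] Is there a spectral description of the existence of escape sequences for an arbitrary single isometry, without the assumption of Corollary~\ref{c:single}?
\item[\textbf{Q2:}] What replaces the multiplicity condition of Theorem~\ref{t:sharp} when $G$ is not compact, or when $\ri C=\varnothing$?
\item[\textbf{Q3:}] Which groups force \eqref{e:diff} to converge when $\Fix(v+T)=\varnothing$?
\item[\textbf{Q4:}] The theorem on odd mappings holds in uniformly convex Banach spaces \cite{BBR}. Does Theorem~\ref{t:gap}(i) hold there as well?
\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{AB} A.~Arakcheev and H.H.~Bauschke, Fej\'er and Fej\'er* monotonicity: new results and limiting examples, arXiv:2512.17039, 2025.

\bibitem{BBR} J.B.~Baillon, R.E.~Bruck, and S.~Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, \emph{Houston J. Math.} 4 (1978), 1--9.

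\bibitem{BBG} S.~Bartz, H.H.~Bauschke, and Y.~Gao, Baillon--Bruck--Reich revisited: divergent-series parameters and strong convergence in the linear case, arXiv:2512.22817, 2025.

\bibitem{BC} H.H.~Bauschke and P.L.~Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, Springer, 2011.

\bibitem{BDM} H.H.~Bauschke, M.N.~Dao, and W.M.~Moursi, On Fej\'er monotone sequences and nonexpansive mappings, arXiv:1507.05585, 2015.

\bibitem{BT} H.H.~Bauschke and T.T.~Tung, A family of alternating projection examples whose Ces\`aro means fail to converge strongly, arXiv:2611.14829, 2026.

\bibitem{BHV} B.~Bekka, P.~de la Harpe, and A.~Valette, \emph{Kazhdan's Property (T)}, Cambridge University Press, 2008.

\bibitem{BP} J.~Bolte and E.~Pauwels, Curiosities and counterexamples in smooth convex optimization, arXiv:2001.07999, 2020.

\bibitem{Bru} R.E.~Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, \emph{J. Funct. Anal.} 18 (1975), 15--26.

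\bibitem{Fol} G.B.~Folland, \emph{A Course in Abstract Harmonic Analysis}, CRC Press, 1995.

\bibitem{GL} A.~Genel and J.~Lindenstrauss, An example concerning fixed points, \emph{Israel J. Math.} 22 (1975), 81--86.

\bibitem{Gul} O.~G\"uler, On the convergence of the proximal point algorithm for convex minimization, \emph{SIAM J. Control Optim.} 29 (1991), 403--419.

\bibitem{Hun} H.S.~Hundal, An alternating projection that does not converge in norm, \emph{Nonlinear Anal.} 57 (2004), 35--61.

\bibitem{Kes} H.~Kesten, Full Banach mean values on countable groups, \emph{Math. Scand.} 7 (1959), 146--156.

\bibitem{Lio} P.-L.~Lions, The concentration-compactness principle in the calculus of variations. The locally compact case, part~2, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 1 (1984), 223--283.

\bibitem{Mor} J.-J.~Moreau, Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bull. Soc. Math. France} 93 (1965), 273--299.

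\bibitem{TF} K.~Tintarev and K.-H.~Fieseler, \emph{Concentration Compactness: Functional-Analytic Grounds and Applications}, Imperial College Press, 2007.

\end{thebibliography}

\end{document}
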